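# Sharp Bounds on the Behavioral Response to Action Restrictions in Dynamic Discrete Choice Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a static logit model, removing an option with share $\epsilon$ moves exactly $\epsilon$ of the probability mass. Forward-looking agents also react to losing options that they might have wanted later, and we ask how large the total response can be. We show that, in maximum-entropy inverse reinforcement learning (IRL) and Gumbel-shock dynamic discrete choice (DDC) models, a ban or tax with welfare cost $W\le2$ changes the discounted trajectory law by at most $W+\frac14W\log(2/W)$ in total variation. The bound does not depend on the horizon, the state space or the dynamics, and it replaces the order $\sqrt W$ given by Pinsker's inequality. The logarithm is necessary and the constant $1/4$ is optimal. We then determine, up to a universal factor, the least welfare cost at which any given change in an outcome distribution can occur. For general additive shocks, we prove that a horizon-free bound of this order holds if and only if choice probabilities have bounded own semi-elasticities. It therefore holds for nested logit and fails for probit. As an application, a randomized restriction yields a lower confidence bound on its welfare cost without data on the agent's state.

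## 1 Introduction

Many counterfactuals take something away. A platform drops a product, an insurer stops covering a treatment, or a regulator prohibits a practice. Van der Laan, Bibaut and Kallus (2025) show that, for a soft-optimal agent, such counterfactuals can be computed by reoptimizing the pseudo-reward $r_0=\log\pi_0$ over a restricted action set, where $\pi_0$ is the behavior policy. They develop efficient estimators and apply them to restrictions on physician visits and on sterilization.

Their framework estimates the response to a given restriction. We ask which responses the model can produce at all: *if a restriction costs the agent little, or removes an action that is rarely taken, can it change behavior by much?*

In the static model the answer follows from the independence of irrelevant alternatives (Luce, 1959; McFadden, 1974). Only those who would have chosen the removed option move. In a dynamic model, a restriction lowers the value of every state from which the option could have been reached. Choice probabilities then change at all of these states, and the changes accumulate over time. Adding them up period by period introduces the horizon. Relative entropy avoids the horizon, but bounds the response only by the square root of the welfare cost. We show that anticipation can amplify the static response by a logarithmic factor and no more.

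### 1.1 Our contributions

Our main observation concerns the log-likelihood ratio of counterfactual to baseline behavior. It moves only when the agent acts. Under a ban, its sum with the remaining welfare cost moves only when the state changes or the trajectory ends. The remaining cost is nonnegative, and this forces a weak-type inequality on the likelihood ratio. We obtain the following results.

1. We bound the total variation response by $W+\frac14W\log(2/W)$, and we give a version for individual outcomes. A deterministic stopping problem with one banned action shows that $1/4$ is optimal. We also find the optimal leading constant in terms of the banned action's usage share.

2. We show that these inequalities and the relative entropy bound are the only restrictions that the model imposes, up to a universal factor. This gives an explicit formula for the order of the least cost of any change in an outcome distribution.

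3. We extend the bounds to general additive shocks and characterize the shock distributions for which they hold uniformly in the horizon.

Section 2 sets up the model. Sections 3–5 present these three results, and Section 6 gives applications. Proofs are in the appendix.

### 1.2 Related work

**Dynamic discrete choice models.** The model is due to Rust (1987), and its representation through choice probabilities to Hotz and Miller (1993). Kalouptsidi, Scott and Souza-Rodrigues (2021) study the identification of counterfactuals, including changes to choice sets. Chernozhukov, Newey and Semenova (2019) and van der Laan et al. (2025) study inference. Fudenberg and Strzalecki (2015) and Frick, Iijima and Strzalecki (2019) give axiomatic treatments. We know of no earlier sharp comparison between the cost of a restriction and the size of the response.

**Stability of soft-optimal policies.** Schlaginhaufen and Kamgarpour (2024) compare optimal occupancy measures through Euclidean distances between rewards, under a coverage assumption. Their later work (2026) controls trajectory-level divergences for linear reward classes. The closest horizon-free result is the path-space pessimism lemma of Liu (2026). If a nonnegative penalty accumulates to $Z$ along a path, it bounds the relative entropy of the response by $2\mathbb E\min\{Z^2,Z\}$. For a penalty of order one incurred with probability $\epsilon$, this gives total variation $O(\sqrt\epsilon)$, whereas we obtain $O(\epsilon\log(1/\epsilon))$. For a ban, both the reward distance and the expected penalty are infinite. Moreover, the relative entropy then equals $W$, so no sharper estimate of it can improve on $\sqrt W$.

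**Martingale transforms.** Our proof follows Burkholder's (1984) method of separately convex functions. Choi (1988) studied transforms with multipliers in $[0,1]$, which describe the first-order version of our problem. Processes whose two coordinates move in turn are the bi-martingales of Aumann and Hart (1986). Integrating a weak-type function over scales is a known device (Osękowski, 2012), and our extremal example resembles the staircase constructions of Conti, Faraco and Maggi (2005). The condition in Section 5 appears in bandit theory as differential consistency (Abernethy, Lee and Tewari, 2015).

## 2 Problem setup

### 2.1 MDP and behavioral model

Consider a Markov decision process (MDP) with a standard Borel state space, a finite action set $\mathcal A$, an arbitrary initial law, a transition kernel $k_0$ and a discount factor $\gamma\in[0,1)$. The agent has a bounded latent reward and, until Section 5, independent Gumbel shocks of unit scale. Its soft-optimal policy is $\pi_0$. Any policy bounded away from zero arises in this way, from the reward $\log\pi_0$. We make no overlap or mixing assumption, and the state may include variables that the analyst does not record.

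### 2.2 Interventions and welfare cost

An *intervention* subtracts $c(a,s)\in[0,\infty]$ from the reward, where $\sup_s\min_a c(a,s)<\infty$. It is a *ban* if $c$ takes only the values $0$ and $\infty$. Let $\pi^\star$ be the reoptimized policy. Let $w(s)$ be the fall in the soft value function, that is, in expected discounted utility including the shocks. The function $w$ is bounded and nonnegative. Put

$$u(a,s):=c(a,s)+\gamma\int w(s')\,k_0(ds'\mid a,s).$$

Subtracting the two soft Bellman equations gives

$$e^{-w(s)}=\sum_a\pi_0(a\mid s)e^{-u(a,s)},\qquad \pi^\star(a\mid s)=\pi_0(a\mid s)e^{w(s)-u(a,s)}.\tag{1}$$

By contraction, (1) has a unique bounded solution. The *welfare cost* is $W:=\mathbb E\,w(S_0)$.

For a ban, $-w$ is the function $\Phi^\star_{r_0,k_0}$ of van der Laan et al. (2025) at temperature $\tau^\star=1$. Their counterfactual policies with $\tau^\star<1$ are also covered. Take $c=(1-1/\tau^\star)r_0\ge0$ on the allowed actions, so that $w=-\Phi^\star_{r_0,k_0}/\tau^\star$.

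### 2.3 Trajectory laws

We represent discounting by an independent time $N$ with $\Pr(N\ge t)=\gamma^t$. Let $P$ and $Q$ be the laws of the trajectory $(S_0,A_0,\dots,S_N,A_N)$ under $\pi_0$ and $\pi^\star$. The law of the last pair $(S_N,A_N)$ is the normalized discounted occupancy measure, so bounds on trajectories also apply to occupancies. Write

$$L:=\frac{dQ}{dP},\qquad Y:=\log L,\qquad \epsilon:=P(L=0),\qquad \mathrm{TV}:=\sup_E|Q(E)-P(E)|.$$

For a ban, $\epsilon$ is the *usage share*: the probability that a baseline trajectory contains a banned action. When $\gamma=0$, a ban has $\mathrm{TV}=\epsilon$ and every intervention has $\mathrm{TV}\le W$. For general $\gamma$ we start from a standard identity.

**Lemma 1 (Relative entropy).** *We have $\epsilon\le \mathrm{KL}(Q\|P)\le W$. For a ban, $\mathrm{KL}(Q\|P)=W$.*

Pinsker's inequality then gives $\mathrm{TV}\le\sqrt{W/2}$. Since $W=0$ implies $Q=P$, we assume $W>0$ throughout.

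## 3 Bounds on the behavioral response

### 3.1 A weak-type inequality

Pinsker's inequality is tight when $|Y|$ is of order $\sqrt W$ on most trajectories. The next result shows that a ban or tax cannot produce this pattern.

**Theorem 1 (Weak-type inequality).** *For all real $\alpha<\beta$,*

$$\mathbb E_Q\big[(Y-\alpha)_+(\beta-Y)_+\big]\ge(-\alpha)_+(\beta-W)_+ .\tag{2}$$

*In particular, $\mathbb E_Q\min\{Y^2,\lambda^2\}\le\lambda W$ and $Q(|Y|\ge\lambda)\le W/\lambda$ for every $\lambda>0$.*

Thus $|Y|$ obeys Markov's inequality as though its mean were $W$.

### 3.2 Near-linear bounds

Define $\Lambda(x):=x+\frac x4\log(2/x)$, an increasing bijection of $[0,2]$.

**Theorem 2 (Size of the response).** *The following hold in every MDP.*

*(a) If $W\le2$, then $\mathrm{TV}\le\Lambda(W)$.*

*(b) For every function $f$ of the trajectory with values in $[0,1]$,*

$$|\mathbb E_Qf-\mathbb E_Pf|\le W\Big\{\frac52+\frac14\log\Big(2+\frac{\mathbb E_Pf}{W}\Big)\Big\}.$$

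*(c) For a ban, let $B:=\sup_sw(s)$. Then $\epsilon\le W\le(1+B)\epsilon$ and $\epsilon\le\mathrm{TV}\le(1+B)\Lambda(\epsilon)$.*

The first term of $\Lambda(W)$ is the static bound, and the second allows for anticipation. Part (b) shows that the logarithm depends on the size of a change relative to the outcome's baseline level. Part (c) is a dynamic form of the independence of irrelevant alternatives. A rarely used option matters little unless losing it is very costly in some state.

### 3.3 Sharpness

**Example 1 (A ban at a distant date).** Fix $\gamma\in(0,1)$, $W>0$ and $T\ge1$, and put $w_j:=W\gamma^{-2j}$. The agent starts in state $0$. In state $j<T$ it either continues to $j+1$ or exits to an absorbing state, with

$$\pi_0(\text{continue}\mid j)=\frac{1-e^{-w_j}}{1-e^{-w_j/\gamma}}.$$

In state $T$ both actions lead to a second absorbing state. One of them has baseline probability $1-e^{-w_T}$ and is banned. Then $w(j)=w_j$, with $w=0$ on the absorbing states, solves (1). The welfare cost is therefore $W$. While $w_j$ is small, this is a stopping problem whose exit hazard is close to the discount rate $1-\gamma$. ∎

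Let

$$\kappa_\gamma:=\frac{1-\gamma}{2(1+\gamma)\log(1/\gamma)}=\frac{\tanh x}{4x},\qquad x=\tfrac12\log(1/\gamma).$$

This constant increases to $1/4$ as $\gamma\uparrow1$. It exceeds $0.24$ at $\gamma=1/2$ and $0.2497$ at $\gamma=0.9$.

**Theorem 3 (Optimality of the constants).**

*(a) Let $\gamma,W\in(0,1)$. In Example 1, let $T$ be the first index with $w_T\ge1$, and let $E$ be the event that the agent exits. Then*

$$Q(E)-P(E)\ge\kappa_\gamma W\{\log(1/W)-1\}.$$

*(b) For every $B>0$ there is a sequence of finite MDPs and bans with $\sup_sw(s)=B$ and $\epsilon\to0$ along which*

$$\frac{\mathrm{TV}}{\epsilon\log(1/\epsilon)}\to\frac{1+B}4 .$$

Over all MDPs, the largest response at cost $W$ is therefore $\frac14W\log(1/W)+O(W)$ as $W\to0$. The event $E$ is determined by $(S_N,A_N)$, so the same is true for occupancy measures. Since $\epsilon\le W$, the response can be an arbitrarily large multiple of the share of agents who would have used the banned action.

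## 4 The least cost of a behavioral change

We next ask whether the model imposes any further restrictions. An *outcome* is a possibly randomized function of the trajectory with values in a finite set. Let $\mu$ and $\mu^\star$ be laws on that set, with $\mu$ positive. Define $\mathsf W_\gamma(\mu,\mu^\star)$ as the infimum of $W$ over all MDPs with discount factor $\gamma$, all interventions, and all outcomes with law $\mu$ under $P$ and $\mu^\star$ under $Q$.

For a set $E$ of outcome values, put $\delta(E):=|\mu^\star(E)-\mu(E)|$. Define

$$D(\mu,\mu^\star):=\mathrm{KL}(\mu^\star\|\mu)+\max_{E}\frac{\delta(E)}{\log\{e+\mu(E)/\delta(E)\}},$$

where sets with $\delta(E)=0$ contribute zero.

**Theorem 4 (Least welfare cost).**

*(a) There is a universal constant $C$ such that, for all $\gamma\in[1/2,1)$ and all $\mu,\mu^\star$,*

$$\tfrac15D(\mu,\mu^\star)\le\mathsf W_\gamma(\mu,\mu^\star)\le C\,D(\mu,\mu^\star).$$

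*(b) Fix $\mu$ and $\gamma\in(0,1)$, and let $\delta:=\max_E\delta(E)\to0$. Then*

$$\{4-o(1)\}\frac{\delta}{\log(1/\delta)}\le\mathsf W_\gamma(\mu,\mu^\star)\le\{\kappa_\gamma^{-1}+o(1)\}\frac{\delta}{\log(1/\delta)}.$$

*Both upper bounds are achieved by bans in finite MDPs with two actions and deterministic transitions.*

The constant $C$ does not depend on the number of outcome values. The second term of $D$ is a maximum over events, with no sum over scales, because a single ban can pay for changes of many different relative sizes at once. Part (b) shows that every small change of a fixed distribution can occur at the extremal cost of Example 1.

## 5 General shock distributions

We now let the shock vector $\varepsilon\in\mathbb R^{\mathcal A}$, with $|\mathcal A|\ge2$, have any positive density with finite mean. Shocks remain independent across periods and independent of the state. Put

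$$G(q):=\mathbb E\max_a(q_a+\varepsilon_a),\qquad p(q):=\nabla G(q),$$

and assume that the choice probabilities $p$ are continuously differentiable. If $q$ is the vector of baseline choice-specific values at a state, then (1) becomes

$$\pi_0=p(q),\qquad\pi^\star=p(q-u),\qquad w=G(q)-G(q-u).\tag{3}$$

Define the largest own semi-elasticity

$$K:=\sup_{q,a}\frac{\partial\log p_a(q)}{\partial q_a}\in(0,\infty].$$

**Theorem 5 (Characterization of shock distributions).**

*(a) Suppose $K<\infty$. There is a universal constant $C$ such that, for every MDP, intervention and function $f$ of the trajectory with values in $[0,1]$,*

$$|\mathbb E_Qf-\mathbb E_Pf|\le CKW\log\Big(e+\frac{\mathbb E_Pf}{KW}\Big).$$

*Moreover, the laws of any outcome satisfy $D(\mu,\mu^\star)\le CKW$.*

*(b) For every $K'\in(0,K)$ there are $\gamma\in[1/2,1)$ and a sequence of finite MDPs and bans with $W\to0$ and $\mathrm{TV}\ge0.24\,K'W\log(1/W)$.*

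*Hence $\mathrm{TV}=O(W\log(1/W))$ as $W\to0$, uniformly over MDPs and discount factors, if and only if $K<\infty$.*

Logit has $K=1$, and nested logit with dissimilarity parameters in $[\sigma,1]$ has $K\le1/\sigma$. Any shock law with a Lipschitz log-density has $K<\infty$. Probit probabilities decay faster than exponentially, so probit has $K=\infty$.

Theorems 4 and 5 together show that logit is universal in the following sense. Any change in an outcome distribution that a model with $K<\infty$ produces at cost $W$ is produced by some logit model at cost $O(KW)$.

## 6 Applications

We return to Gumbel shocks.

**Discounted counts and policy values.** Van der Laan et al. (2025) report the effects of bans on discounted physician visits, births and policy values. Let $W\le2$. By Theorem 2(a), the expected discounted sum of any per-period feature in $[0,1]$ changes by at most $\Lambda(W)/(1-\gamma)$. If $\pi_0\ge\eta$, then $r_0$ has range at most $\log(1/\eta)$, so their restricted-minus-unrestricted value contrast satisfies

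$$|\Delta(\gamma)|\le\frac{\log(1/\eta)}{1-\gamma}\,\Lambda(W).$$

One identified scalar therefore bounds all such contrasts simultaneously.

**Welfare bounds from experiments.** Suppose that a permanent, announced restriction is randomized, with $n$ independent trajectories in each arm. Let $\hat\delta$ be the difference between the arm means of a prespecified outcome in $[0,1]$. By Hoeffding's inequality and Theorem 2(a), with probability at least $1-\alpha$,

$$W\ge\Lambda^{-1}\Big(\big(|\hat\delta|-\sqrt{\log(2/\alpha)/n}\,\big)_+\Big).$$

No state variable needs to be recorded and no nuisance function needs to be estimated. A lower bound on $\gamma$ suffices, because a trajectory stopped at a faster rate is a randomized function of ours. A population effect of one percentage point implies $W\ge0.0039$ in units of the shock scale, whereas Pinsker's inequality gives $W\ge0.0002$. By Theorem 4(b), for $\gamma\ge0.9$ the leading term of the population bound is within $0.1\%$ of the best possible as the effect tends to zero.

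## 7 Conclusion

Forward-looking behavior can amplify the response to a restriction by a logarithmic factor. This is the worst case for logit and for every shock distribution with bounded semi-elasticities. Two exact quantities remain open. At a fixed discount factor, we locate the optimal leading constant only in $[\kappa_\gamma,1/4]$. For general changes in an outcome distribution, we determine the least welfare cost only up to a universal factor.

# Supplementary Appendix

We write $\lesssim$, $\gtrsim$ and $\asymp$ for comparisons up to universal constants. Let $\varphi(x):=x\log x-x+1$ and $\psi(y):=y+e^{-y}-1$, both of which are nonnegative. Since $\mathbb E_Qe^{-Y}=1-\epsilon$,

$$\mathbb E_P\varphi(L)=\mathrm{KL}(Q\|P),\qquad\mathbb E_Q\psi(Y)=\mathrm{KL}(Q\|P)-\epsilon.\tag{4}$$

For $t>0$, define

$$J(t):=\tfrac12\{\mathbb E_P|L-t|-|1-t|\}=\begin{cases}\mathbb E_P(L-t)_+,&t\ge1,\\ \mathbb E_P(t-L)_+,&t\le1.\end{cases}$$

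## A Proofs for Sections 2 and 3

**Proof of Lemma 1.** By (1), at each state $w-\sum_a\pi^\star u=\mathrm{KL}(\pi^\star\|\pi_0)\ge0$. Thus $u$ and $c$ have bounded conditional means under $Q$, and $Y=\sum_{t\le N}\{w(S_t)-u(A_t,S_t)\}$ is integrable. Telescoping gives

$$\mathbb E_QY=W-\mathbb E_Q\sum_{t\le N}c(A_t,S_t).$$

The last sum is nonnegative, and for a ban it vanishes $Q$-almost surely. The bound on $\epsilon$ follows from (4). ∎

**Proof of Theorem 1.** Work under $Q$. Let $\mathcal F_t$ record the trajectory up to and including $S_t$, or the whole trajectory if $N<t$. Define

$$Y_t:=\sum_{j<t,\ j\le N}\log\frac{\pi^\star(A_j\mid S_j)}{\pi_0(A_j\mid S_j)},\qquad Z_t:=Y_t+w(S_t)1\{t\le N\},$$

and $\Gamma_t:=(Y_t-\alpha)_+(\beta-Z_t)_+$. Because $w\ge0$, we have $Y_t\le Z_t$ and hence $0\le\Gamma_t\le(\beta-\alpha)^2/4$.

On $\{N\ge t\}$, the variable $Y_{t+1}$ is determined by $(\mathcal F_t,A_t)$, and (1) gives

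$$\mathbb E[Z_{t+1}\mid\mathcal F_t,A_t]=Z_t-c(A_t,S_t)\le Z_t .$$

The function $z\mapsto(\beta-z)_+$ is convex and nonincreasing, so

$$\mathbb E[\Gamma_{t+1}\mid\mathcal F_t,A_t]\ge(Y_{t+1}-\alpha)_+(\beta-Z_t)_+ .$$

Also $\mathbb E[Y_{t+1}\mid\mathcal F_t]\ge Y_t$, since the difference is a relative entropy. Jensen's inequality for $y\mapsto(y-\alpha)_+$ now gives $\mathbb E[\Gamma_{t+1}\mid\mathcal F_t]\ge\Gamma_t$.

For $t>N$ we have $Y_t=Z_t=Y$. Bounded convergence and Jensen's inequality over $S_0$ prove (2). Taking $(\alpha,\beta)=(-\lambda,\lambda)$ gives $\mathbb E_Q(\lambda^2-Y^2)_+\ge\lambda^2-\lambda W$, which implies the remaining claims. ∎

**Proof of Theorem 2.** *Part (a).* Let

$$F_0(m):=\int_0^2\frac{\min\{m^2,\lambda^2\}}{2\lambda^2}\,d\lambda .$$

This equals $m-m^2/4$ for $0\le m\le2$ and equals $1$ for $m\ge2$. By Theorem 1,

$$\mathbb E_QF_0(|Y|)\le\int_0^2\frac{\min\{\lambda^2,\lambda W\}}{2\lambda^2}\,d\lambda=\frac W2\Big(1+\log\frac2W\Big).$$

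We claim that $|1-e^{-y}|-\frac32\psi(y)\le F_0(|y|)$ for all $y$.

- For $y=-m\le0$, the left side is $m-\frac12(e^m-1-m)\le m-m^2/4\le F_0(m)$.
- For $y\ge0$, both sides vanish at $0$, and their derivatives are $\frac52e^{-y}-\frac32$ and $(1-y/2)_+$. The first derivative is convex, equals $1$ at $0$, and is negative on $[2,\infty)$. It is therefore at most the second.

By (4) and Lemma 1,

$$2\,\mathrm{TV}=\epsilon+\mathbb E_Q|1-e^{-Y}|\le\epsilon+\frac W2\Big(1+\log\frac2W\Big)+\frac32(W-\epsilon)\le2\Lambda(W).$$

*Part (b).* Fix $\theta\ne0$ and put $t=e^\theta$. For $\lambda>|\theta|$, inequality (2) with $(\alpha,\beta)=(\theta-\lambda,\theta+\lambda)$ gives

$$\mathbb E_Q\min\{(Y-\theta)^2,\lambda^2\}\le\theta^2+(\lambda-\theta)W.$$

For $\lambda\le|\theta|$ we use the trivial bound $\lambda^2$. With $g(\lambda):=e^{-\lambda}/(2\lambda)$, differentiation in $m$ shows that

$$F_1(m):=1-e^{-m}=\int_0^\infty\min\{m^2,\lambda^2\}\{-g'(\lambda)\}\,d\lambda .$$

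Integrate the two bounds against $-g'$ and then integrate by parts. Using $e^{-\lambda}\le1/(1+\lambda)$, we obtain

$$\mathbb E_QF_1(|Y-\theta|)-F_1(|\theta|)\le W\Big\{(|\theta|-\theta)g(|\theta|)+\int_{|\theta|}^\infty g\Big\}\le W\Big\{1+\frac12\log\Big(1+\frac1{|\theta|}\Big)\Big\}.\tag{5}$$

For $x>0$, write

$$|1-x|=F_1(|\log x|)+H(x)-2\log x,\qquad H(x):=2\log x+(x-2+1/x)1\{x>1\}.\tag{6}$$

The derivative of $H$ is $2/x$ on $(0,1]$ and $2-(1-1/x)^2$ on $[1,\infty)$. Thus $H$ is concave and $H'\ge1$, so

$$\mathbb E_QH(te^{-Y})\le H(t(1-\epsilon))\le H(t)-t\epsilon.$$

Now $\mathbb E_P|L-t|=t\epsilon+\mathbb E_Q|1-te^{-Y}|$. Apply (6) at $x=te^{-Y}$ and at $x=t$, and use (5) and $\mathbb E_QY\le W$. This gives

$$J(t)\le\frac32W+\frac W4\log\Big(1+\frac1{|\log t|}\Big).\tag{7}$$

Let $\bar f:=\mathbb E_Pf$. If $\bar f=0$, then $\mathbb E_Qf=0$ and there is nothing to prove. For $t>1$ we have $\mathbb E_Qf-\bar f\le(t-1)\bar f+J(t)$. Take $t=1+W/\bar f$, so that $1/\log t\le1+\bar f/W$. For $t<1$ we have $\bar f-\mathbb E_Qf\le(1-t)\bar f+J(t)$. Take $t=e^{-W/\bar f}$. In both cases (7) gives the claim.

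*Part (c).* Let $b(s)$ be the baseline probability of the banned actions at $s$. With sums over allowed actions, (1) gives

$$1=\sum_a\pi_0e^{w-u}\ge(1-b)(1+w)-\sum_a\pi_0u .$$

Hence $w\le(1+B)b+\gamma\sum_a\pi_0\int w\,dk_0$. Iterate this inequality and average over $S_0$. The term at date $t$ is $1+B$ times the probability that the first banned action occurs at $t$ and $t\le N$. Thus $W\le(1+B)\epsilon$.

Lemma 1 gives $\epsilon\le W$, and clearly $\epsilon\le\mathrm{TV}$. If $W\le2$, these bounds give $\Lambda(W)\le(1+B)\Lambda(\epsilon)$, and part (a) applies. If $W>2$, then $(1+B)\Lambda(\epsilon)>2$. ∎

**Proof of Theorem 3.** Let $W<\xi\le1$, and let $T$ be the first index with $w_T\ge\xi$. By concavity and convexity respectively, the continuation probabilities in state $j<T$ satisfy

$$\pi_0(\text{continue}\mid j)\ge\gamma,\qquad\pi^\star(\text{continue}\mid j)=\frac{e^{w_j}-1}{e^{w_j/\gamma}-1}\le\gamma .$$

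The log-likelihood ratio on arrival at $j$ is

$$y_j=-\sum_{i<j}(\gamma^{-1}-1)w_i=-\frac\gamma{1+\gamma}(w_j-W).$$

Let $R_j$ be the event that the trajectory reaches $j$. Survival to date $j$ has probability $\gamma^j$, and $\gamma^{2j}=W/w_j$. Therefore

$$e^{y_j}P(R_j)=Q(R_j)\le W/w_j\le P(R_j).\tag{8}$$

Let $E_j^+$ be the event that the agent exits at $j$. Let $E_j^-$ be the event that it continues at $j$ and $N=j$. Then

$$Q(E_j^+)\ge(1-\gamma)\frac W{w_j}e^{-\gamma w_j/(1+\gamma)},\qquad Y=y_j+w_j\ge\frac{w_j}{1+\gamma}\ \text{ on }E_j^+,\tag{9}$$

$$P(E_j^-)\ge\gamma(1-\gamma)\frac W{w_j},\qquad Y=y_{j+1}\le-\frac{\gamma}{1+\gamma}(w_j-W)\ \text{ on }E_j^- .\tag{10}$$

By (9) and $1-e^{-x}\ge xe^{-x}$, we have $Q(E_j^+)-P(E_j^+)\ge\frac{1-\gamma}{1+\gamma}We^{-w_j}$. Since $w_{j+1}/w_j=\gamma^{-2}$,

$$2\log(1/\gamma)\sum_{j<T}e^{-w_j}\ge\int_W^\xi\frac{e^{-x}}x\,dx\ge\log(\xi/W)-1 .$$

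It follows that

$$Q(E)-P(E)\ge\kappa_\gamma W\{\log(\xi/W)-1\}.\tag{11}$$

Taking $\xi=1$ proves (a).

For (b), take $\xi\le\min\{1,\gamma^3B\}$, so that $w_T\le\xi/\gamma^2\le\gamma B$. Remove the ban at state $T$. From $T$, let both actions lead with probability $w_T/(\gamma B)$ to a new absorbing state, at which an action of baseline probability $1-e^{-(1-\gamma)B}$ is banned. Otherwise they lead to an absorbing state with no ban. By (1), the new state has $w=B$, and $w(T)=w_T$ as before. Hence $\sup_sw(s)=B$, and (8) and (11) still hold.

From the new state, the banned action is used before the trajectory ends with probability

$$\rho=\frac{1-e^{-(1-\gamma)B}}{1-\gamma e^{-(1-\gamma)B}},$$

which tends to $B/(1+B)$ as $\gamma\uparrow1$. By (8), $\epsilon=P(R_T)w_T\rho/B\le We^{\xi/\gamma^2}\rho/B$. Theorem 2(c) gives $\log\epsilon\sim\log W$ as $W\to0$. Thus

$$\liminf_{W\to0}\frac{\mathrm{TV}}{\epsilon\log(1/\epsilon)}\ge\kappa_\gamma e^{-\xi/\gamma^2}\frac B\rho .$$

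Let $\gamma\uparrow1$ and $\xi\downarrow0$, and pass to a diagonal sequence. Theorem 2(c) supplies the matching upper limit. ∎

## B Proofs for Section 4

Let $\ell:=\mu^\star/\mu$, and define $J_\mu$ from $(\mu,\ell)$ as $J$ is defined from $(P,L)$. We use Blackwell's theorem for dichotomies (Blackwell, 1953; Torgersen, 1991). For laws $Q\ll P$ and $\mu^\star\ll\mu$ on finite sets, some Markov kernel maps $P$ to $\mu$ and $Q$ to $\mu^\star$ if and only if $J(t)\ge J_\mu(t)$ for all $t>0$. In our constructions $L$ takes finitely many values, and we apply the theorem to its laws under $P$ and $Q$.

A *mixture* of MDPs is their disjoint union, with the component selected by the initial state. Both $W$ and $J$ are then weighted averages over the components. A *null* component has no ban.

For $x>1$, let $M(x)$ be the model with a single binary decision followed by absorption, in which the allowed action has baseline probability $1/x$ and the other is banned. Let $M(1)$ be null. The model $M(x)$ has cost $\log x$, and

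$$J(t)=(1-t/x)_+\quad(t\ge1),\qquad J(t)=t(1-1/x)\quad(t\le1).\tag{12}$$

**Lemma S1 (Response at every scale).** *Let $\gamma\in[1/2,1)$ and $\theta_0:=24^{-2}$. In the model of Theorem 3(a), if $m:=\max\{|\log t|,W\}\le\theta_0$, then $J(t)\gtrsim W\log(1/m)$.*

**Proof.** Consider the indices $j$ with $6m\le w_j<1$. The numbers $\log w_j$ have spacing $2\log(1/\gamma)\le\min\{\log4,\,4(1-\gamma)\}$, and $w_0\le6m$. The number of such indices is therefore at least

$$\frac{\log\{1/(24m)\}}{4(1-\gamma)}\ge\frac{\log(1/m)}{8(1-\gamma)}.$$

If $t\ge1$, then $J(t)=\mathbb E_Q(1-te^{-Y})_+$, and (9) gives $Y-\log t\ge w_j/3$ on $E_j^+$. If $t\le1$, then $\log t\ge-w_j/6$, while (10) gives $Y\le-5w_j/18$ on $E_j^-$. So $t-L\gtrsim w_j$ on $E_j^-$. In either case the probability bounds in (9) and (10) show that each index contributes $\gtrsim(1-\gamma)W$ to $J(t)$. ∎

**Proof of Theorem 4.** *Lower bound in (a).* Data processing and Lemma 1 give $\mathrm{KL}(\mu^\star\|\mu)\le W$. Fix a set $E$ and write $\delta=\delta(E)$. If $\delta\le W$, its term in $D$ is at most $W$. Otherwise

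$$\log\{2+\mu(E)/W\}\le\log\{2+\mu(E)/\delta\}+\log(\delta/W).\tag{13}$$

Apply Theorem 2(b) to the conditional probability of $E$ given the trajectory, and use $\log(\delta/W)\le\delta/W-1$. This yields $\delta\le W[3+\frac13\log\{2+\mu(E)/\delta\}]$. The term of $E$ is thus at most $10W/3$, and $D\le5W$.

*Upper bound in (a), for $D$ bounded below.* Mix the models $M(\max\{\ell(o),1\})$ with weights $\mu^\star(o)$, where $o$ ranges over outcome values. By (12), $J(t)=J_\mu(t)$ for $t\ge1$. For $t\le1$, convexity gives $J(t)=tJ_\mu(1)\ge J_\mu(t)$. The cost is

$$\sum_{o:\,\ell(o)>1}\mu(o)\{\varphi(\ell(o))+\ell(o)-1\}\le D+1 .$$

This proves the bound when $D\ge D_0$, for any universal constant $D_0>0$.

*Upper bound in (a), for small $D$.* The case $D=0$ is trivial, so let $0<D<D_0$. For constants $C_1,C_2\ge1$ chosen below, mix the following components:

1. the model of Theorem 3(a) with cost $C_1D$, with weight $1/2$;
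2. $M(4)$, with weight $C_2D$;
3. $M(\ell(o))$, with weight $\mu^\star(o)$, for each $o$ with $\ell(o)>2$;
4. a null model, with the remaining weight.

For $x\ge2$ we have $x+x\log x\lesssim\varphi(x)$. The third group therefore has total weight and total cost $\lesssim D$. Once $C_1$ and $C_2$ are fixed, we take $D_0$ so small that the weights are admissible and $C_1D_0\le\theta_0$. The mixture then has cost $\lesssim D$. We verify $J\ge J_\mu$ on three ranges of $t$.

If $t\ge2$, the third group contributes exactly $J_\mu(t)$, by (12).

Suppose $t\le2$ and $|\log t|\ge\theta_0$. For $t>1$ we have $(x-t)_+\lesssim\varphi(x)$, and for $t<1$ we have $(t-x)_+\lesssim t\varphi(x)$. Hence $J_\mu(t)\lesssim\min\{t,1\}D$. The second component contributes at least $\frac12C_2D\min\{t,1\}$, which suffices for a large universal $C_2$.

Finally, suppose $|\log t|\le\theta_0$, and put $m:=\max\{|\log t|,C_1D\}$. Let $E=\{\ell>t\}$ if $t\ge1$ and $E=\{\ell<t\}$ otherwise. Then

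$$J_\mu(t)\le\delta(E),\qquad\delta(E)\ge|t-1|\mu(E)\ge\tfrac12|\log t|\,\mu(E).$$

So either $\delta(E)\le D$, or $\mu(E)/\delta(E)\le\min\{2/|\log t|,1/D\}\le2C_1/m$. In both cases the definition of $D$ gives

$$J_\mu(t)\le D\log(e+2C_1/m)\le\{1+\log(3C_1)\}D\log(1/m).$$

By Lemma S1, the first component contributes $\gtrsim C_1D\log(1/m)$, with an implied constant free of $C_1$. This suffices for a large universal $C_1$. Blackwell's theorem completes the proof of (a).

*Part (b).* Theorem 2(a) gives $\mathsf W_\gamma\ge\Lambda^{-1}(\delta)\sim4\delta/\log(1/\delta)$.

For the upper bound, write $\mu^\star-\mu=\delta(\nu_+-\nu_-)$ with probability laws $\nu_\pm$, and put $\omega:=\min_o\mu(o)$. Choose $W'\to0$ such that $\kappa_\gamma W'\{\log(1/W')-1\}=\delta/\omega$. In the model of Theorem 3(a) with cost $W'$, the exit event has $\delta':=Q(E)-P(E)\ge\delta/\omega$.

Give this model weight $\omega':=\delta/\delta'\le\omega$. Draw the outcome from $\nu_+$ on $E$ and from $\nu_-$ off $E$. Give the remaining weight to a null model whose outcome law is proportional to

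$$\mu-\omega'\big[P(E)\nu_++\{1-P(E)\}\nu_-\big]\ge0 .$$

The two outcome laws are then $\mu$ and $\mu^\star$. The cost is $\omega'W'\le\omega W'\sim\delta/\{\kappa_\gamma\log(1/\delta)\}$. ∎

## C Proofs for Section 5

For Theorem 5(a), multiply all utilities and shocks by $K$, so that we may assume $K=1$. Then $p_a(q+te_a)\le e^tp_a(q)$ for $t\ge0$, where $e_a$ is the $a$th unit vector. We use the convention $0\cdot\infty=0$.

**Lemma S2 (One-period bounds).** *Suppose $K=1$. Let $q\in\mathbb R^{\mathcal A}$, and let $u\in[0,\infty]^{\mathcal A}$ have at least one finite entry. Put $\pi=p(q)$, $\pi^u=p(q-u)$ and $w^u=G(q)-G(q-u)$. Then*

$$\mathrm{KL}(\pi^u\|\pi)\le2(w^u-\pi^u\cdot u),\qquad\|\pi^u-\pi\|_1\le2w^u .$$

**Proof.** Let $A$ and $A^u$ be the choices at $q$ and $q-u$ under the same shocks. Let

$$g:=(q_A+\varepsilon_A)-(q_{A^u}+\varepsilon_{A^u})\ge0 .$$

Then $\mathbb Eg=w^u-\pi^u\cdot u$. Write $\ell_a:=\pi^u_a/\pi_a$.

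If $A^u=a$ and $g<t$, then $a$ is chosen at $q+te_a$. So when $\ell_a>1$,

$$\mathbb E[g;A^u=a]\ge\int_0^\infty(\pi_a^u-e^t\pi_a)_+\,dt=\pi_a\varphi(\ell_a).$$

If $a$ is chosen at $q-te_a$ and $A^u\ne a$, then $A=a$ and $g\ge t$. So when $\ell_a<1$,

$$\mathbb E[g;A=a]\ge\int_0^\infty(e^{-t}\pi_a-\pi_a^u)_+\,dt=\pi_a\varphi(\ell_a).$$

Summing both families of inequalities proves the first bound.

For finite $u$, differentiate along $q-xu$ for $x\in[0,1]$. The cross-derivatives of $p$ are nonpositive, so $\dot p_a\ge-p_au_a$. Since $\sum_a\dot p_a=0$, we get $\|\dot p\|_1\le2p\cdot u=-2\dot G$. Integration proves the second bound. Infinite entries of $u$ follow by passing to the limit. ∎

**Proof of Theorem 5(a).** *Step 1: a supermartingale.* Work under $Q$, and put

$$X_t:=w(S_t)1\{t\le N\},\qquad U_t:=u(A_t,S_t)1\{t\le N\}.$$

By Lemma S2 and $c\ge0$, the sequence $X_0,U_0,X_1,U_1,\dots$ is a nonnegative supermartingale with initial mean $W$. Its expected decrements sum to at most $W$. Lemma S2 and the chain rule therefore give $\mathrm{KL}(Q\|P)\le2W$.

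Fix $\lambda\in(0,1]$. The maximal inequality gives $Q(\sup_tX_t>\lambda)\le W/\lambda$. At a state with $w\le\lambda$, define

$$v:=\min\{u,\lambda\},\qquad d:=w-\pi^\star\cdot v\ge0,\qquad\sigma^2:=\operatorname{Var}_{\pi^\star}(v).$$

Let $\sum'$ denote summation over the dates $t\le N$ with $w(S_t)\le\lambda$.

The sequence capped at $\lambda$ is again a supermartingale, and its expected decrement at the action step of such a date is $d$. Applying the increasing concave map $x\mapsto x(2\lambda-x)$ to the capped sequence gives another nonnegative supermartingale. Its initial mean is at most $2\lambda W$, and its expected decrement at that step is at least $\sigma^2$. Hence

$$\mathbb E_Q{\sum}'d\le W,\qquad\mathbb E_Q{\sum}'\sigma^2\le2\lambda W.\tag{14}$$

*Step 2: splitting each increment.* At such a state, let $\pi':=p(q-v)$ and $w':=G(q)-G(q-v)$. Convexity of $G$ gives $\pi'\cdot v\le w'\le\pi_0\cdot v$.

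Passing from $q-v$ to $q-u$ lowers only the actions with $v_a=\lambda$, so every other action weakly gains probability. Thus $\pi^\star\cdot v\le\pi'\cdot v$, and so $w-w'\le d$. Lemma S2, applied at $q$ and at $q-v$, now gives

$$\mathrm{KL}(\pi^\star\|\pi_0)\le2d,\qquad\mathrm{KL}(\pi^\star\|\pi')\le2d,\qquad\|\pi^\star-\pi'\|_1\le2d.\tag{15}$$

Write $\log(\pi^\star/\pi_0)=\zeta+\eta$, where $\zeta:=\log(\pi'/\pi_0)$ and $\eta:=\log(\pi^\star/\pi')$. By (15),

$$\mathbb E_{\pi^\star}|\eta|\le\mathrm{KL}(\pi^\star\|\pi')+\|\pi^\star-\pi'\|_1\le4d,\qquad|\mathbb E_{\pi^\star}\zeta|\le2d.\tag{16}$$

Since $p_a(q-\lambda e_a)\le\pi_a'\le p_a(q+\lambda e_a)$, we have $|\zeta|\le\lambda\le1$. Consequently

$$\chi^2:=\sum_a\frac{(\pi_{0,a}-\pi_a')^2}{\pi_a'}\asymp\mathbb E_{\pi'}\zeta^2\asymp\mathrm{KL}(\pi'\|\pi_0).$$

Lemma S2 and the Cauchy–Schwarz inequality give

$$\chi^2\lesssim w'-\pi'\cdot v\le(\pi_0-\pi')\cdot v\le\chi\operatorname{Var}_{\pi'}(v)^{1/2}.$$

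Hence $\mathbb E_{\pi'}\zeta^2\lesssim\operatorname{Var}_{\pi'}(v)\le\mathbb E_{\pi'}(v-\pi^\star\cdot v)^2$. Both $\zeta^2$ and $(v-\pi^\star\cdot v)^2$ are at most $\lambda^2$. Using (15) to replace $\pi'$ by $\pi^\star$, we obtain

$$\mathbb E_{\pi^\star}\zeta^2\lesssim\sigma^2+\lambda^2d.\tag{17}$$

*Step 3: the weak-type bound.* On the event $\{\sup_tX_t\le\lambda\}$ we have $Y=M+R$, where

$$M:={\sum}'(\zeta-\mathbb E_{\pi^\star}\zeta),\qquad R:={\sum}'(\eta+\mathbb E_{\pi^\star}\zeta).$$

The terms of $M$ are martingale differences. By (14), (16) and (17), $\mathbb E_QM^2\lesssim\lambda W$ and $\mathbb E_Q|R|\le6W$. Therefore

$$Q(|Y|>\lambda)\le\frac W\lambda+\frac{4\,\mathbb E_QM^2}{\lambda^2}+\frac{2\,\mathbb E_Q|R|}\lambda\lesssim\frac W\lambda\qquad(0<\lambda\le1).\tag{18}$$

*Step 4: integration.* Split $\mathbb E_P[|L-1|f]$ into three regions.

- The region $|Y|\le\lambda$ contributes at most $2\lambda\,\mathbb E_Pf$.
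- The region $\lambda<|Y|\le1$ contributes at most $2\mathbb E_Q[|Y|;\lambda<|Y|\le1]$. By (18), this is $\lesssim W\{1+\log(1/\lambda)\}$.
- On the remaining region, which includes $L=0$, we have $|L-1|\lesssim\varphi(L)$. It contributes $\lesssim\mathrm{KL}(Q\|P)\le2W$.

Taking $\lambda=\min\{1,W/\mathbb E_Pf\}$ proves the first claim.

For a set $E$ with $\delta(E)>W$, this claim and the argument of (13) give

$$\delta(E)/W\lesssim\log\{e+\mu(E)/\delta(E)\}+\log\{\delta(E)/W\}.$$

The last term can be absorbed into the left side at the price of a larger constant. Together with $\mathrm{KL}(\mu^\star\|\mu)\le2W$, this proves $D\lesssim W$. ∎

**Proof of Theorem 5(b).** Choose $q$ and $a$ with $\partial_ap_a(q)\ge K'p_a(q)$. Split the actions into $\{a\}$ and its complement. Call a group with probability $h_0\le1/2$ *exit*, call the other *continue*, and put $\gamma:=1-h_0$. Let $h(x)$ be the exit probability when every continuing action loses $x$. By translation invariance,

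$$h(0)=h_0,\qquad h'(0)=\partial_ap_a(q)\ge K'\gamma(1-\gamma).$$

Use the transitions of Example 1. Any baseline value vectors $q_s$ can be realized, up to statewise constants, by the rewards $q_s-G(q_s)$. Take $q_j=q$ for $j<T$. At $T$, ban one action, and choose its value so that $w_T=\xi$ for a small $\xi>0$.

Write $w_j=w(j)$ and $x_j:=\gamma w_{j+1}$. By (3), $w_j=\int_0^{x_j}\{1-h(x)\}\,dx$. Since $h$ is increasing,

$$\gamma\{1-h(\xi)\}w_{j+1}\le w_j\le\gamma^2w_{j+1}.$$

Thus $W\to0$ as $T\to\infty$, and

$$x_j\ge W\gamma^{-2j-1},\qquad\sum_{j<T}x_j\le\frac\xi{1-\gamma^2},\qquad T\ge\frac{\log(\xi/W)}{-\log[\gamma\{1-h(\xi)\}]}.\tag{19}$$

Let $E$ be the exit event. Replacing $\pi_0$ by $\pi^\star$ at states $0,1,\dots,T-1$ in turn gives

$$Q(E)-P(E)=\sum_{j<T}\gamma^j\Big[\prod_{i<j}\{1-h(x_i)\}\Big]\{h(x_j)-h_0\}\,\rho_j,$$

where $\rho_j$ is the baseline probability of no later exit after continuing at $j$. We have

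$$\rho_j\ge1-\sum_{i\ge0}\gamma^{2i+1}h_0=\frac1{1+\gamma}.$$

Let $o(1)$ denote terms that vanish as $\xi\to0$, uniformly in $j$ and $T$. By (19), the product is at least $\{1-o(1)\}\gamma^j$, and $h(x_j)-h_0\ge\{1-o(1)\}h'(0)x_j$. Each summand is therefore at least $\{1-o(1)\}K'W(1-\gamma)/(1+\gamma)$. The bound on $T$ in (19) yields

$$\liminf_{T\to\infty}\frac{\mathrm{TV}}{W\log(1/W)}\ge\{1-o(1)\}K'\kappa_\gamma .$$

Since $\kappa_\gamma\ge\kappa_{1/2}>0.24$, a sufficiently small $\xi$ proves the claim. ∎
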